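\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\biboptions{comma,round,authoryear}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}
\title{\textbf{A Short Proof of Stationarity and Ergodicity for the Softplus Negative Binomial INGARCH Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The softplus negative binomial INGARCH(1,1) model is known to have a stationary ergodic solution with finite mean when $\max\{0,\alpha_1\}+\max\{0,\beta_1\}<1$ and $|\beta_1|<1$. The published argument rests on a general coupling theorem for semi-contractive processes. This note gives a short, self-contained proof under the same conditions. The recursion is started in the remote past, and a one-line inequality for a Laplace transform shows that the upper and lower limits of the iterates coincide. The solution is thus a function of an independent sequence, which makes it stationary and ergodic. The second moment condition and uniqueness follow from the same construction.
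\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

Counts recorded over time are often overdispersed, and some are negatively autocorrelated. The Integer-valued Generalized Autoregressive Conditional Heteroskedasticity (INGARCH) model of \citet{ferland} handles the first feature well once it is given a negative binomial conditional distribution \citep{zhu}. To handle the second, \citet{weiss} passed the linear recursion through the softplus function, so that the coefficients may take either sign, and they established stationarity in the Poisson case. \citet[Theorem~2.1]{ab} obtained the corresponding theorem for the negative binomial distribution. That theorem is the subject of this note.

Its difficulty lies in the negative coefficients. If $|\alpha_1|+|\beta_1|<1$, the recursion contracts on average, and the methods of \citet{neumann} and \citet{davis} apply. The theorem, however, allows $(\alpha_1,\beta_1)=(0.9,-0.9)$ or $(-5,0.9)$. The recursion is then only \emph{semi-contractive}: two trajectories approach each other while their counts agree, but one disagreement can drive them apart.

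Several methods have been developed for this situation. \citet{woodard} and \citet{douc} obtain an invariant distribution from the Feller property and a drift condition. They prove uniqueness through a reachable point and arguments of asymptotic strong Feller type, and ergodicity is deduced from uniqueness. \citet{dn} use a maximal coupling with repeated attempts at coalescence, started at return times whose exponential moments have to be estimated. \citet{ab} verify the three assumptions of that work, using a total variation bound of \citet{gorgi}. \citet{dnt} extend the coupling to random environments and prove convergence of the iterated kernels in a Wasserstein metric. Recently, \citet{lu} found the exact stationarity region, within $|\beta_1|<1$, for softplus models whose conditional variance is proportional to the mean. They too use drift estimates and coupling. Their negative binomial family has a varying size parameter, so it differs from the one studied here.

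A different line of work constructs point processes directly from Poisson noise. For nonlinear Hawkes processes with bounded intensity, \citet{bm} prove convergence of a Picard iteration by showing that the difference between its upper and lower limits vanishes. \citet{raad} combine such an iteration with a dominating intensity. \citet{costa} control inhibition by comparison with the process that retains only the positive part of the kernel. We borrow both devices, the difference of limits and the linear majorant. Starting a random recursion in the remote past is classical \citep[see][]{df}, and the Poisson representation of the counts appears in \citet{dn} and \citet{dnt}.

In this paper, we show that these devices reduce the theorem to a single inequality, (\ref{key}) below. The gap between the upper and lower limits has the same distribution at every time, yet one step of the recursion would strictly increase its Laplace transform unless the gap were zero. The exponential weight is suggested by the coalescence bound in \citet[Section~2.2]{dn}, but we have not seen it used in this way. No compactness argument, stopping time or theorem on Markov chains is needed. Beyond basic properties of expectations and of the Poisson process, we use only the two textbook facts recalled in the Appendix.

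\section{The softplus INGARCH model}\label{model}

Throughout, $c>0$, $n>0$ and $\alpha_0,\alpha_1,\beta_1\in\mathbb{R}$ are fixed. We write $\overline{\alpha_i}=\max\{0,\alpha_i\}$ and $\overline{\beta_1}=\max\{0,\beta_1\}$. Relations between random variables hold almost surely.

\subsection{Two bounds for the softplus function}

The softplus function $sp(x)=c\ln(1+e^{x/c})$ satisfies $0<sp(x)\le c\ln 2+\max\{0,x\}$ and $0<sp'(x)<1$. For $x,y\ge0$, put
\[
f(x,y)=sp(\alpha_0+\alpha_1x+\beta_1y),\qquad g(x,y)=a+\overline{\alpha_1}\,x+\overline{\beta_1}\,y,
\]
where $a=c\ln2+\overline{\alpha_0}$. With $b=|\beta_1|$, it follows that
\begin{align}
0<f(x,y)&\le g(x,y),\label{dom}\\
|f(x,y)-f(x,y')|&\le b\,|y-y'|.\label{lip}
\end{align}

\subsection{The negative binomial model and its stationarity}

For $y\ge0$, let $Q_y$ be the negative binomial distribution $NB(n,p)$ with $p=n/(n+y)$, that is,
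\[
Q_y(\{x\})=\frac{\Gamma(x+n)}{x!\,\Gamma(n)}\,p^n(1-p)^x,\qquad x=0,1,2,\ldots.
\]
It has mean $y$ and variance $y(1+y/n)$.

\begin{defn}
Let $\mathscr{F}_{t-1}=\sigma(X_{t-1},X_{t-2},\ldots)$. A process $\{X_t\}_{t\in\mathbb{Z}}$ follows the \textit{sp NB-INGARCH(1,1)} model if there are $\mathscr{F}_{t-1}$-measurable variables $\lambda_t\in[0,\infty)$ such that
\begin{equation}\label{eqmodel}
X_t\mid\mathscr{F}_{t-1}\sim Q_{\lambda_t},\qquad \lambda_t=f(X_{t-1},\lambda_{t-1}),\qquad t\in\mathbb{Z}.
\end{equation}
\end{defn}

Conditioning gives $E[X_t]=E[\lambda_t]$ and $E[X_t^2]=E[\lambda_t]+(1+1/n)E[\lambda_t^2]$. Since $\lambda_t>0$, every solution with finite mean therefore satisfies
\begin{equation}\label{mom}
E[X_t]=E[\lambda_t],\qquad
\Var[X_t]=E\Big[\lambda_t\Big(1+\frac{\lambda_t}{n}\Big)\Big]+\Var[\lambda_t]>E[\lambda_t],
\end{equation}
where the variances may be infinite.

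To generate the counts, take unit-rate Poisson processes $\Pi_t$ and gamma variables $Z_t$ with shape $n$ and mean $1$, $t\in\mathbb{Z}$, all independent. Set
\[
N_t(y)=\Pi_t(Z_ty),\quad y\ge0,\qquad \mathscr{G}_t=\sigma(N_s:s\le t).
\]
The $N_t$ are independent and identically distributed (i.i.d.) nondecreasing step functions, with finitely many jumps in each bounded interval, and $N_t(y)\sim Q_y$ (Lemma~\ref{mix}). By Jensen's inequality, for $0\le l\le u<\infty$,
\begin{equation}\label{void}
\Pr\big[N_t\text{ has no jump in }[l,u]\big]=E\big[e^{-Z_t(u-l)}\big]\ge e^{-(u-l)}.
\end{equation}
The next two results are Theorems 2.1 and 2.2 of \citet{ab}.

\begin{thm}\label{thm1}
Suppose that $\overline{\alpha_1}+\overline{\beta_1}<1$ and $|\beta_1|<1$. Then the sp NB-INGARCH(1,1) model has a strictly stationary and ergodic solution $\{(X_t,\lambda_t)\}_{t\in\mathbb{Z}}$ with $E[X_t]<\infty$, and this solution satisfies (\ref{mom}).
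\end{thm}

\begin{proof}
\textit{Step 1: the iterates are bounded.}
Start the recursion, and its linear majorant, from zero at time $t-m$. That is, put $\lambda_t^{(0)}=\Lambda_t^{(0)}=0$ for all $t$, and
\[
\lambda_{t+1}^{(m+1)}=f\big(N_t(\lambda_t^{(m)}),\lambda_t^{(m)}\big),\qquad
\Lambda_{t+1}^{(m+1)}=g\big(N_t(\Lambda_t^{(m)}),\Lambda_t^{(m)}\big).
\]
Both $\lambda_t^{(m)}$ and $\Lambda_t^{(m)}$ are functions of $(N_{t-1},N_{t-2},\ldots)$, and the functions do not depend on $t$. Since $y\mapsto g(N_t(y),y)$ is nondecreasing, (\ref{dom}) and induction on $m$ give
\[
\lambda_t^{(m)}\le\Lambda_t^{(m)}\le\Lambda_t^{(m+1)}.
\]
As $N_t$ is independent of $\mathscr{G}_{t-1}$, we have $E[\Lambda_{t+1}^{(m+1)}]=a+(\overline{\alpha_1}+\overline{\beta_1})E[\Lambda_t^{(m)}]$. Hence, by monotone convergence,
\begin{equation}\label{bound}
E\Big[\sup_m\lambda_t^{(m)}\Big]\le E\Big[\sup_m\Lambda_t^{(m)}\Big]= M:=\frac{a}{1-\overline{\alpha_1}-\overline{\beta_1}}<\infty.
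\end{equation}

\textit{Step 2: the iterates converge.}
Let
\[
L_t=\liminf_{m\to\infty}\lambda_t^{(m)},\qquad U_t=\limsup_{m\to\infty}\lambda_t^{(m)},\qquad D_t=U_t-L_t.
\]
These variables are finite and $\mathscr{G}_{t-1}$-measurable, and their laws do not depend on $t$. Let $A_t$ be the event that $N_t$ has no jump in $[L_t,U_t]$. By (\ref{void}), $\Pr[A_t\mid\mathscr{G}_{t-1}]\ge e^{-D_t}$.

On $A_t$, the step function $N_t$ is constant on a neighbourhood of $[L_t,U_t]$ in $[0,\infty)$, and this neighbourhood contains $\lambda_t^{(m)}$ for all large $m$. Thus, on $A_t$,
\begin{equation}\label{freeze}
\lambda_{t+1}^{(m+1)}=f\big(N_t(L_t),\lambda_t^{(m)}\big)\qquad\text{for all large }m,
\end{equation}
and (\ref{lip}) yields $D_{t+1}\le bD_t$. Take $K=2/(1-b)$, so that $Kb+1=K-1$. Then
\begin{equation}\label{key}
E\big[e^{-KD_t}\big]=E\big[e^{-KD_{t+1}}\big]\ge E\big[e^{-KbD_t}\mathbf{1}_{A_t}\big]\ge E\big[e^{-(K-1)D_t}\big].
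\end{equation}
But $e^{-Kd}<e^{-(K-1)d}$ whenever $0<d<\infty$. Therefore $D_t=0$.

\textit{Step 3: the limit is a solution.}
Put $\lambda_t=\lim_m\lambda_t^{(m)}$ and $X_t=N_t(\lambda_t)$. Since $D_t=0$, we have $\Pr[A_t]=1$, and letting $m\to\infty$ in (\ref{freeze}) gives $\lambda_{t+1}=f(X_t,\lambda_t)$. The pair $(X_t,\lambda_t)$ is a fixed measurable function of $(N_t,N_{t-1},\ldots)$, so it is strictly stationary and ergodic (Lemma~\ref{shift}). By independence, $X_t\mid\mathscr{G}_{t-1}\sim Q_{\lambda_t}$, and by (\ref{bound}), $E[X_t]=E[\lambda_t]\le M$.

It remains to replace $\mathscr{G}_{t-1}$ by the smaller $\sigma$-field $\mathscr{F}_{t-1}$. Run the recursion with the counts $X_{t-m},\ldots,X_{t-1}$, starting from $0$ in place of $\lambda_{t-m}$. The result is $\mathscr{F}_{t-1}$-measurable. By (\ref{lip}), it differs from $\lambda_t$ by at most $b^m\lambda_{t-m}$, whose mean is at most $b^mM\to0$. So $\lambda_t$ has an $\mathscr{F}_{t-1}$-measurable version, and the tower property gives $X_t\mid\mathscr{F}_{t-1}\sim Q_{\lambda_t}$. This proves (\ref{eqmodel}), and hence (\ref{mom}).
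\end{proof}

\begin{thm}\label{thm2}
In addition to the conditions of Theorem~\ref{thm1}, suppose that
\[
\kappa:=\Big(1+\frac1n\Big)\overline{\alpha_1}^{\,2}+2\,\overline{\alpha_1}\,\overline{\beta_1}+\overline{\beta_1}^{\,2}<1.
\]
Then the stationary solution has $E[X_t^2]<\infty$.
\end{thm}

\begin{proof}
The first two moments of $Q_y$ give $E[(\overline{\alpha_1}N_t(y)+\overline{\beta_1}y)^2]=\kappa y^2+\overline{\alpha_1}^{\,2}y$. Let $s_m$ be the $L^2$ norm of $\Lambda_t^{(m)}$, so that $s_0=0$. By Minkowski's inequality and (\ref{bound}),
\[
s_{m+1}\le a+\sqrt{\kappa s_m^2+M}\le a+\sqrt M+\sqrt{\kappa}\,s_m .
\]
Hence $\{s_m\}$ is bounded, and monotone convergence gives $E[\lambda_t^2]\le\sup_m s_m^2<\infty$. Now apply (\ref{mom}).
\end{proof}

\subsection{Uniqueness of the stationary solution}

Uniqueness is not part of the statement of \citet{ab}, although it follows from \citet{dn}. We include it because it needs only a second use of (\ref{key}). It also shows that Theorem~\ref{thm2} applies to every stationary solution.

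\begin{thm}\label{thm3}
Under the conditions of Theorem~\ref{thm1}, all strictly stationary solutions of (\ref{eqmodel}) have the same law.
\end{thm}

\begin{proof}
Fix $y\ge0$. Repeat the proof of Theorem~\ref{thm1} with $\lambda_t^{(0)}=\Lambda_t^{(0)}=y$ and with $a+y$ in place of $a$, which keeps $\Lambda_t^{(m)}$ nondecreasing in $m$. The new iterates $\lambda_t^{(m)}(y)$ converge to a limit $\lambda_t(y)$, which is a fixed function of $(N_{t-1},N_{t-2},\ldots)$ and satisfies $\lambda_{t+1}(y)=f(N_t(\lambda_t(y)),\lambda_t(y))$.

Now let $D_t=|\lambda_t(y)-\lambda_t|$, and let $A_t$ be the event that $N_t$ has no jump in the closed interval with endpoints $\lambda_t(y)$ and $\lambda_t$. As before, the law of $D_t$ does not depend on $t$, $\Pr[A_t\mid\mathscr{G}_{t-1}]\ge e^{-D_t}$, and $D_{t+1}\le bD_t$ on $A_t$. So (\ref{key}) holds, and $\lambda_t(y)=\lambda_t$.

Consider any stationary solution, and let $\pi$ be the marginal law of its conditional mean. By (\ref{eqmodel}), if the conditional mean equals $y$ at some time, then $m$ steps later it is distributed as $\lambda_0^{(m)}(y)$. For bounded continuous $h$, stationarity and dominated convergence therefore give
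\[
\int h\,d\pi=\int E\big[h(\lambda_0^{(m)}(y))\big]\,\pi(dy)\longrightarrow E[h(\lambda_0)].
\]
Thus $\pi$ is the law of $\lambda_0$. Together with (\ref{eqmodel}), it determines all finite-dimensional distributions.
\end{proof}

\begin{rem}
Existence, ergodicity, the finite mean and uniqueness used only $0\le f\le g$, the bound (\ref{lip}), $Z_t\ge0$ and $E[Z_t]=1$. These conclusions therefore hold, with the same proof, for Poisson and other mixed Poisson counts, and for the response $\max\{0,x\}$ obtained as $c\to0$.
\end{rem}

\section{Conclusion}

The stationarity theorem for the sp NB-INGARCH(1,1) model has been proved on its full parameter range by constructing the solution directly. The condition $\overline{\alpha_1}+\overline{\beta_1}<1$ keeps the iterates bounded, and the condition $|\beta_1|<1$ makes them converge. The construction also represents the solution as a causal function of i.i.d.\ noise. It does not give the mixing rates or the higher-order results of \citet{dn}, which the theorem does not assert.

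\appendix
\renewcommand{\thelem}{A.\arabic{lem}}
\section{Two standard facts}

\begin{lem}\label{mix}
Let $\Pi$ be a unit-rate Poisson process and $Z$ an independent gamma variable with shape $n$ and mean $1$. Then $\Pi(Zy)\sim Q_y$ for every $y\ge0$.
\end{lem}

\begin{proof}
For $x=0,1,2,\ldots$,
\[
\Pr[\Pi(Zy)=x]=\int_0^\infty e^{-zy}\frac{(zy)^x}{x!}\,\frac{n^nz^{n-1}e^{-nz}}{\Gamma(n)}\,dz
=\frac{\Gamma(x+n)}{x!\,\Gamma(n)}\,\frac{n^ny^x}{(n+y)^{n+x}}.\qedhere
\]
\end{proof}

\begin{lem}\label{shift}
If $\{\xi_t\}_{t\in\mathbb{Z}}$ is i.i.d.\ and $\Phi$ is measurable, then $W_t=\Phi(\xi_t,\xi_{t-1},\ldots)$ is strictly stationary and ergodic.
\end{lem}

\begin{proof}
An i.i.d.\ sequence is stationary and ergodic, and the map $\xi\mapsto W$ commutes with the shift. Hence $W$ is stationary. For any shift-invariant set $B$ of paths, $\{W\in B\}$ is a shift-invariant event of $\xi$, so it has probability $0$ or $1$.
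\end{proof}

\end{document}
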